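# The Cost of a Bottleneck in Minimum Entropy Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum entropy coupling with bottleneck (MEC-B) asks how much information can pass from a source with distribution $p$ to an output with distribution $q$ through a code of entropy at most $R$. We show that the answer is $\min\{R,J(p,q)\}$, where $J$ is an explicit function of the sorted probabilities, up to an error of at most $2h(1/\sqrt2)-1\approx0.745$ bits. This constant is optimal, and a greedy $O(n\log n)$ algorithm attains the bound.

We then answer a question of Ebrahimi, Chen and Khisti on separate optimization. For every source, we determine within a constant number of bits the worst-case loss from choosing the encoder without knowing $q$. This loss can approach the entire rate. For a uniform source of $L$ bits, avoiding it takes rate $R(1+\ln(L/R))$, to leading order.

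Finally, for a chain of $k$ stages with prescribed marginals or entropy bounds, the same formula holds up to $\frac12\log k+O(1)$ bits, and this is also optimal.

## 1 Introduction

Let $X\to T\to Y$ be a Markov chain in which an encoder maps a source $X\sim p$ to a code $T$, and a decoder maps $T$ to an output $Y$ that must have distribution $q$. Both maps may be random. Ebrahimi, Chen and Khisti [1] evaluate such a system by logarithmic loss, which gives the following problem.

> **Minimum Entropy Coupling with Bottleneck (MEC-B)**
> $$\mathcal I_{\text{MEC-B}}(p,q,R)=\sup\{I(X;Y):\ X\leftrightarrow T\leftrightarrow Y,\ H(T)\le R,\ X\sim p,\ Y\sim q\}.\tag{1}$$

All alphabets are finite, and the size of the code alphabet is unrestricted. We write $\log$ for the binary logarithm and $h$ for the binary entropy function.

Without the rate constraint, (1) is the minimum entropy coupling (MEC) problem, whose value we denote by $\mathcal I_{\text{MEC}}(p,q)$. Without the decoder, it is entropy-bounded information maximization (EBIM): maximize $I(X;T)$ subject to $H(T)\le R$. The method of [1] chooses the encoder by EBIM and then the decoder by MEC. It is motivated by the inequality
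$$I(X;Y)\ge I(T;Y)-H(T|X)=H(T)-H(T|X)-H(T|Y),\tag{2}$$
which follows from $I(T;Y)\le I(X;Y)+I(T;Y|X)$. The guarantees in [1] concern the encoder alone. That paper leaves the value of (1) undetermined and asks how far separate optimization is from joint optimization.

We answer both questions in terms of one function. Tile $(0,1]$ by half-open intervals of lengths $p(x)$, one for each letter, in nondecreasing order of length. The *profile* $\imath_p(u)$ is $\log(1/p(x))$, where $x$ is the letter whose interval contains $u$. It is nonincreasing, and $\int_0^1\imath_p=H(p)$. For $X_j\sim p_j$, define
$$J(p_1,\dots,p_k)=\int_0^1\min_j\imath_{p_j}(u)\,du=\int_0^\infty\min_j\Pr\Big[\log\frac1{p_j(X_j)}>z\Big]dz.\tag{3}$$
This is the area lying under all the profiles. The next lemma restates a known converse [5, 6].

**Lemma 1.** *For any jointly distributed $X_j\sim p_j$,*
$$\mathbb E\min_j\log\frac1{p_j(X_j)}\le J(p_1,\dots,p_k).$$
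*In particular, $\mathcal I_{\text{MEC}}(p,q)\le J(p,q)$.*

Thus $\mathcal I_{\text{MEC-B}}\le\min\{R,J\}$. In Section 3 we find the exact worst-case error of this bound, and show that it decays exponentially as $R$ falls below $J$. Section 4 determines the price of separate optimization. It also gives a counterexample to the conjecture of [1] on optimal EBIM encoders. Section 5 treats chains with many stages. All proofs are in Appendix A.

## 2 Related Work

**Couplings and Minimum Entropy Coupling.** MEC is NP-hard [2], and so is MEC-B, which contains it. Kocaoglu et al. [3] introduced a greedy algorithm for MEC, and Cicalese et al. [4] gave a one-bit approximation. The profile bound is due to Compton et al. [5] and to Shkel and Yadav [6]. In our notation, [5] proves $\mathcal I_{\text{MEC}}\ge J-(\log e)/e\approx J-0.53$. Compton [7] and Wang [8] obtained approximation schemes. These results have no rate constraint. Our algorithm shares the largest-first principle of [3], but it builds whole code symbols and charges them to an entropy budget.

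Yu and Tan [9] studied the first-order asymptotics of common information over couplings of product distributions. The least $H(T)$ with $X\leftrightarrow T\leftrightarrow Y$ is the common entropy of Kumar, Li and El Gamal [10], so (1) maximizes mutual information under a bound on common entropy. Our extremal example is a binary pair, a case treated in [10]. We prove directly the bound that we need for it.

**Lossy Source Coding.** Shkel and Verdú [11] studied one-shot coding under logarithmic loss. Prescribed output distributions appear in [12, 13], with sample-wise distortion. Nguyen et al. [14] added common randomness to MEC-B and gave formulas for Bernoulli marginals. Zhang et al. [15] proposed using one encoder for many distortion and perception requirements, and showed that this is free for Gaussian sources under squared error. Section 4 asks the corresponding question for MEC-B, where the answer is very different.

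**Cascades.** Polyanskiy and Wu [16] studied the decay of information along a cascade of fixed noisy channels. In Section 5 the channels are free and only the marginals are constrained. The chain we use is the composition of quantile couplings, studied by Boubel and Juillet [17]. Our contribution is to bound the information it retains. The matching example is analyzed with the classical ancestry argument for the Moran model [18, 19].

## 3 Joint Optimization of the Encoder and Decoder

Let
$$\gamma=2h(1/\sqrt2)-1=0.7448\ldots$$

**Theorem 1.** *For all $p$, $q$ and $R\ge0$,*
$$\min\{R,J(p,q)\}-\gamma\ \le\ \mathcal I_{\text{MEC-B}}(p,q,R)\ \le\ \min\{R,\mathcal I_{\text{MEC}}(p,q)\}\ \le\ \min\{R,J(p,q)\}.$$
*Moreover,*
$$\max_{p,q,R}\Big(\min\{R,\mathcal I_{\text{MEC}}(p,q)\}-\mathcal I_{\text{MEC-B}}(p,q,R)\Big)=\gamma,$$
*and the maximum is attained at $p=q=(\frac12,\frac12)$, $R=h(1/\sqrt2)$.*

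So imposing the rate constraint and the marginal constraints together costs at most $\gamma$ bits more than the more restrictive of the two, whatever the alphabet sizes.

**Remark 1.** In the model of [14], the encoder and decoder share a variable $U$ independent of $X$, and the constraint is $H(T|U)\le R$. Then $I(X;Y)\le I(X;T|U)\le R$, so the first display of Theorem 1 holds for that model too. In particular, unlimited common randomness is worth at most $\gamma$ bits.

### 3.1 Proposed Greedy Algorithm

Algorithm 1 builds the joint distributions $p_{XT}$ and $p_{YT}$ one code symbol at a time. They determine the chain, with $X$ and $Y$ independent given $T$. An integer $K$ controls the size of the symbols.

> **Algorithm 1: Joint MEC-B Solver**
>
> **Input:** $p$, $q$, $R$, and an integer $K\ge1$. **Output:** $p_{XT}$, $p_{YT}$.
>
> Set $a\gets p$, $b\gets q$, $w\gets1$, $\rho\gets R$. While $w>0$:
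>
> 1. Sum the $K$ largest entries of $a$ (all entries if there are fewer), and do the same for $b$. Let $m$ be the larger sum. Call a vector attaining it the *leader*, and the other vector the *follower*.
> 2. If $w\,h(m/w)>\rho$, choose $\delta\in[0,\frac12]$ with $h(\delta)=\rho/w$. Apply Lemma 2 to $a/w$ and $b/w$, append the resulting two symbols with all masses multiplied by $w$, and stop.
> 3. Otherwise create a symbol $t$. Remove mass $m$ from each of $a$ and $b$, taking entries in decreasing order, the last one possibly in part. The removed masses are $p_{XT}(\cdot,t)$ and $p_{YT}(\cdot,t)$.
> 4. Set $\rho\gets\rho-w\,h(m/w)$ and then $w\gets w-m$.

Here $w$ is the unassigned mass and $\rho$ is the unspent rate. Step 2 is triggered only when $\delta<\min\{m/w,1-m/w\}$, so the following lemma applies. Put $\gamma_K=\min\{\gamma,2/K\}$.

**Lemma 2.** *Let $0\le\delta\le\frac12$. Suppose that, in each of two distributions, the $K$ largest probabilities sum to at most $1-\delta$. Then there is a chain $X\leftrightarrow T\leftrightarrow Y$ with these marginals such that $T$ is binary, $H(T)\le h(\delta)$, and $I(X;Y)\ge h(\delta)-\gamma_K$.*

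**Theorem 2.** *Algorithm 1 returns a feasible chain for (1) with*
$$I(X;Y)\ge\min\{R,\ J(p,q)-\log K\}-\gamma_K.$$
*On alphabets of size at most $n$, it uses $O(n\log n)$ arithmetic operations, comparisons and evaluations of $h$, and at most one inversion of $h$.*

The proof shows that each step wastes at most $\gamma_K$ bits per unit of mass assigned. The total mass is one, so the total waste does not grow with the number of steps.

### 3.2 Optimal Value Away from the Critical Rate

The two constraints interact appreciably only when $R$ is within a few bits of $J$.

**Theorem 3.** *Write $J=J(p,q)$.*

1. *If $R\le J$, then $\mathcal I_{\text{MEC-B}}(p,q,R)\ge R-4\cdot2^{R-J}$.*
2. *If $R\ge\mathcal I_{\text{MEC}}(p,q)+2$, then $\mathcal I_{\text{MEC-B}}(p,q,R)=\mathcal I_{\text{MEC}}(p,q)$.*
3. *The decay in part 1 is optimal up to a constant factor. If $p$ and $q$ are uniform on $n\ge2$ and $n+1$ letters and $R=1$, then $\mathcal I_{\text{MEC-B}}(p,q,R)\le R-\frac1{15}2^{R-J}$.*

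## 4 Application: The Price of Separate Optimization

An EBIM encoder depends on $p$ and $R$ but not on $q$. We study all encoders with this property. For an encoder $E=p_{T|X}$, let $V(E,q)$ be the largest $I(X;Y)$ over decoders with $Y\sim q$. Allowing the encoder its own rate $R'$, define the minimax regret
$$\operatorname{Reg}(p,R,R')=\inf_{E:\,H(T)\le R'}\ \sup_q\ \big(\mathcal I_{\text{MEC-B}}(p,q,R)-V(E,q)\big).$$
A lower bound on $\operatorname{Reg}(p,R,R)$ applies to the method of [1] even when both of its steps are solved exactly.

### 4.1 Minimax Regret

Every nonincreasing function is close to a profile.

**Lemma 3.** *For every bounded nonincreasing $f:(0,1]\to[0,\infty)$, there is a distribution $r$ with $\imath_r\ge f$ almost everywhere and $H(r)\le\int f+3$.*

Together with Theorem 1, this reduces the regret to a problem about areas. Let $\mathcal D_p(R)$ be the set of nonincreasing $f$ with $0\le f\le\imath_p$ and $\int f\le R$. Put
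$$\Psi(p,R,R')=\inf_{f\in\mathcal D_p(R')}\ \sup_{g\in\mathcal D_p(R)}\ \int_0^1(g-f)_+.$$

**Theorem 4.** *For all $p$ and all $R,R'\ge0$,*
$$\Psi(p,R,R')-4\le\operatorname{Reg}(p,R,R')\le\Psi(p,R,R')+8.$$

For uniform sources we obtain explicit answers.

**Theorem 5.** *Let $p$ be uniform on $n$ letters. Let $L=\log n$, $0<R<L$, and $\lambda=\ln(L/R)$.*

1. *For fixed $R$ and $R'$, $\operatorname{Reg}(p,R,R')\to R$ as $n\to\infty$.*
2. *There is a function $\varepsilon(\lambda)$, tending to $0$ as $\lambda\to\infty$, such that*
$$\Big|\operatorname{Reg}(p,R,R)-R\Big(1-\frac{1+\ln\lambda+\varepsilon(\lambda)}{\lambda}\Big)\Big|\le8.$$
3. *If $R'\ge(1+\lambda)R$, then $\operatorname{Reg}(p,R,R')\le8$. Otherwise,*
$$\operatorname{Reg}(p,R,R')\ge\frac{\big((1+\lambda)R-R'\big)^2}{4L}-4.$$

By part 1, on a large alphabet every encoder has a target to which it delivers almost no information, although joint optimization delivers almost $R$ bits. These targets mix one likely letter with a rare component of high entropy. By part 3, when $R/L$ and $R'/L$ are fixed, the regret is bounded at or above the threshold $(1+\lambda)R$ and grows linearly in $L$ below it.

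### 4.2 The Conjecture on Optimal EBIM Encoders

In [1, Section 3.2] it is conjectured that EBIM is solved at every rate by starting from a deterministic mapping and moving part of the mass of one letter in one of two ways:

- (a) to a new code symbol;
- (b) from a least likely code symbol to a most likely one.

The conjecture also specifies which letter to move. It fails even if that choice is left free.

**Proposition 1.** *Let $p=(\frac12-\epsilon,\frac14,\frac14,\epsilon)$ with $\epsilon>0$ sufficiently small. There is a rate at which no deterministic encoder, and no encoder of type (a) or (b), is optimal for EBIM.*

The example concerns transfers of finite size, and does not address the infinitesimal statement [1, Theorem 3].

## 5 Application: Multi-Stage Processing with Rate Limits

A signal may be compressed and reshaped many times. We model this by a *cascade*, a Markov chain $X_1\to\cdots\to X_k$ with freely chosen transitions. The first and last stages have prescribed marginals. Each other stage has either a prescribed marginal or an upper bound on its entropy. MEC-B is a cascade with $k=3$.

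Let $\mathcal I_{\text{cas}}$ be the supremum of $I(X_1;X_k)$. Let $J$ be the quantity (3) for the prescribed marginals, and let $R$ be the smallest entropy bound, with $R=\infty$ if there is none.

**Theorem 6.** *Every cascade satisfies*
$$\min\{R,J\}-\tfrac12\log k-6\ \le\ \mathcal I_{\text{cas}}\ \le\ \min\{R,\ J+\log e\}.$$
*For every $k\ge3$, there are cascades with $R=\infty$ and $J$ arbitrarily large for which*
$$\mathcal I_{\text{cas}}\le J-\tfrac12\log k+4.$$

One change of distribution can cost a constant number of bits, so adding the losses stage by stage gives only a bound linear in $k$. The proof shows that, under quantile couplings, the errors spread like a random walk and blur the position over about $\sqrt k$ letters. For suitable pairs of alternating uniform distributions, no choice of couplings avoids this spreading.

## 6 Conclusion

The value of MEC-B is the smaller of the rate and the common area under two profiles, up to an error whose exact worst case is $2h(1/\sqrt2)-1$ bits. A greedy joint design attains this bound, while an encoder chosen without the output distribution can lose almost the whole rate. For $k$ stages, the worst-case error is $\frac12\log k+O(1)$ bits.

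We have not determined the best additive constants in Theorems 3 to 6. In particular, it remains open how far above $\mathcal I_{\text{MEC}}$ the rate must be for the bottleneck to cost nothing.

## A Mathematical Proofs

### A.1 Proof of Lemma 1

For every $z$,
$$\Pr\Big[\min_j\log\frac1{p_j(X_j)}>z\Big]\le\min_j\Pr\Big[\log\frac1{p_j(X_j)}>z\Big].$$
Integrating over $z$ and using (3) gives the first claim. Any coupling has $p_{XY}(x,y)\le\min\{p(x),q(y)\}$, so
$$\log\frac{p_{XY}(x,y)}{p(x)q(y)}\le\min\Big\{\log\frac1{p(x)},\log\frac1{q(y)}\Big\}.$$
Taking expectations gives the second claim. ∎

### A.2 Proof of Lemma 2

We give two constructions and use the one with the better bound.

**Loss at most $2/K$.** From each distribution, assign mass $1-\delta$ to $T=0$, taking letters in decreasing order. Assign the rest to $T=1$. On each side at most one letter is split. It is not among the $K$ largest, so its probability is at most $1/K$. Hence $H(T|X)$ and $H(T|Y)$ are at most $1/K$, and (2) gives $I(X;Y)\ge h(\delta)-2/K$.

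**Loss at most $\gamma$.** Each distribution has a set of letters with mass in $[\min\{\delta,\frac13\},\frac12]$. Indeed, if its largest probability is at least $\frac13$, that probability lies in $[\frac13,1-\delta]$, and we take the lighter of that letter and its complement. Otherwise we add letters until the mass lies in $[\frac13,\frac23)$, and take the lighter of that set and its complement.

Let $A$ and $B$ be such sets for $X$ and $Y$, with masses $\alpha$ and $\beta$. Let $d=\min\{\delta,\alpha,\beta\}$. Choose a chain with $\Pr[T=1]=d$ in which $T=1$ implies $X\in A$ and $Y\in B$. Then $H(T)\le h(\delta)$.

Set $\tilde X=1$ if $X\in A$. If $X\notin A$, set $\tilde X=1$ with probability $(\frac12-\alpha)/(1-\alpha)$ and $\tilde X=0$ otherwise. Define $\tilde Y$ from $Y$ in the same way, with independent randomness. Then $\tilde X$ and $\tilde Y$ are fair bits, they are independent given $T$, and both equal $1$ when $T=1$.

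Suppose first that $d<\delta$. Then $d=\min\{\alpha,\beta\}\ge\frac13$, say $d=\alpha$. In this case $T$ is a function of $X$, so
$$I(X;Y)\ge I(T;\tilde Y)\ge1-(1-d)\ge\tfrac13>h(\delta)-\gamma.$$

Now suppose that $d=\delta$, and put $s=1-\delta$. Given $T=0$, each bit is $0$ with probability $1/(2s)$. So $\Pr[\tilde X=\tilde Y=0]=1/(4s)$, and since both bits are fair, $\Pr[\tilde X=\tilde Y]=1/(2s)$. By data processing,
$$h(\delta)-I(X;Y)\le h(s)+h\Big(\frac1{2s}\Big)-1.$$
The function $\theta\mapsto h(e^\theta)$ is concave on $[-\ln2,0]$. Indeed, at $x=e^\theta\in[\frac12,1)$ its second derivative is
$$\frac{x}{\ln2}\Big(\ln\frac{1-x}x-\frac1{1-x}\Big)<0.$$
The numbers $s$ and $1/(2s)$ lie in $[\frac12,1]$ and have geometric mean $1/\sqrt2$. Therefore $h(s)+h(1/(2s))-1\le\gamma$. ∎

### A.3 Proof of Theorem 2

Suppose step 3 is executed $N$ times, creating symbols $t_1,\dots,t_N$ of masses $m_1,\dots,m_N$. Let $w_i=1-\sum_{j<i}m_j$. Write $w=w_{N+1}$ and $\rho$ for the final values of these variables. Then $\rho\ge0$ and $R-\rho=\sum_iw_ih(m_i/w_i)$. The marginals of $X$ and $Y$ are correct by construction.

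**The loss in one round.** Let $H_i$ and $I_i$ be the values of $H(T)$ and $I(X;Y)$ conditioned on the event $T\notin\{t_1,\dots,t_{i-1}\}$, taken as zero if that event is null. Condition on this event, and let $B$ be the indicator of $T=t_i$.

Say the leader in round $i$ is the $X$ side. The leader gives up whole entries, so $B$ is a function of $X$. Also, $X$ and $Y$ are independent given $B=1$. Thus
$$I_i=I(B;Y)+I(X;Y|B)=h(m_i/w_i)-H(B|Y)+\frac{w_{i+1}}{w_i}I_{i+1}.$$
Put $c_i=w_iH(B|Y)$. This is zero unless an entry of the follower is split. If a fraction $x$ is taken from an entry of size $\beta$, then $c_i=\beta h(x)$. The $K$ largest entries of the follower sum to at most $m_i$, so they were taken whole before the split entry. Hence $m_i\ge(K+x)\beta$.

By Jensen's inequality,
$$h(x)-0.7(1-x)-1.4x\le\log(2^{-0.7}+2^{-1.4})<0,$$
so $h(x)\le0.7(1+x)$. It follows that
$$c_i\le m_i\frac{h(x)}{K+x}\le m_i\min\{0.7,1/K\}\le m_i\gamma_K.$$

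We also have $w_iH_i=w_ih(m_i/w_i)+w_{i+1}H_{i+1}$. Summing both recursions gives
$$H(T)=R-\rho+wH_{N+1},\qquad I(X;Y)\ge R-\rho+wI_{N+1}-(1-w)\gamma_K.\tag{4}$$

**Case 1: the algorithm stops in step 2.** Lemma 2 gives $wH_{N+1}\le\rho$ and $wI_{N+1}\ge\rho-w\gamma_K$. By (4), $H(T)\le R$ and $I(X;Y)\ge R-\gamma_K$.

**Case 2: the algorithm stops with $w=0$.** By (4), $H(T)\le R$ and $I(X;Y)\ge H(T)-\gamma_K$. It remains to prove $H(T)\ge J-\log K$.

Let $W$ consist of $T$ and the letter on the leading side of the round that created $T$. Then $H(W)\le H(T)+\log K$. The probabilities of the values of $W$ are exactly the entries given up by leaders. List them in order of removal.

Fix $\theta>0$, and consider the last listed entry of size at least $\theta$, if there is one. Say it belongs to $a$. Let $M$ be the total mass of the list up to and including this entry. Each round removes equal mass from $a$ and $b$, so $M$ is also the mass removed from $a$ up to that moment.

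Entries never grow, and each round removes them in decreasing order. So every entry of $a$ touched up to that moment had size at least $\theta$ when it was touched. All of the mass $M$ therefore came from letters with $p(x)\ge\theta$. Allowing for either side, we obtain
$$\Pr[p_W(W)\ge\theta]\le\max\{\Pr[p(X)\ge\theta],\ \Pr[q(Y)\ge\theta]\}.$$
Take complements, put $\theta=2^{-z}$, and integrate over $z$. By (3), $H(W)\ge J$.

**Running time.** Store $a$ and $b$ in heaps. Each round exhausts $K$ entries of the leader, or all that remain, and splits at most one entry. The total number of heap operations is therefore $O(n)$. The constructions in Lemma 2 need only sorting and a linear scan. ∎

### A.4 Proof of Theorem 1

The upper bounds follow from $I(X;Y)\le H(T)$ and Lemma 1. The lower bound is Theorem 2 with $K=1$.

For sharpness, let $X$ and $Y$ be uniform on $\{-1,1\}$. Let $s=1/\sqrt2$ and $R=h(s)$, so that $R<1=\mathcal I_{\text{MEC}}$. Take a feasible chain, and let $t_0$ be a most likely value of $T$, with probability $\pi$. Since $\log(1/\pi)\le H(T)<1$, we have $\pi>\frac12$. Since $h(\pi)\le H(T)\le h(s)$, we have $\pi\ge s$.

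The function $f(T)=\mathbb E[X|T]$ has mean zero and satisfies $|f|\le1$. Hence $|f(t_0)|\le(1-\pi)/\pi$, and
$$\mathbb Ef(T)^2\le\frac{(1-\pi)^2}{\pi}+(1-\pi)=\frac{1-\pi}\pi\le\sqrt2-1=2s-1.$$
The same bound holds for $g(T)=\mathbb E[Y|T]$. By conditional independence and Cauchy–Schwarz, $|\mathbb E[XY]|=|\mathbb E[f(T)g(T)]|\le2s-1$. Therefore
$$I(X;Y)=1-h\Big(\frac{1+|\mathbb E[XY]|}2\Big)\le1-h(s)=R-\gamma.\qquad∎$$

### A.5 Proof of Theorem 3

**Part 1.** Apply Theorem 2 with $K=\lfloor2^{J-R}\rfloor$. Then $J-\log K\ge R$ and $2/K\le4\cdot2^{R-J}$.

**Part 2.** Entropy is concave, so some optimal coupling is a vertex of the polytope of couplings. Its support, viewed as a bipartite graph on the two alphabets, is a forest, because mass could be shifted in both directions around any cycle.

Root each tree, and let $T$ be the endpoint of the edge $(X,Y)$ that is nearer the root. Given $T$, one of $X$ and $Y$ is constant, so $X\leftrightarrow T\leftrightarrow Y$. Given $X$, the code is either $X$ or its parent, so $H(T|X)\le1$. Likewise $H(T|Y)\le1$. By (2), $H(T)\le\mathcal I_{\text{MEC}}+2\le R$.

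**Part 3.** Let $\psi(z)$ be $h$ evaluated at the distance from $z$ to the nearest integer. Then $\psi$ is even and equals $h$ on $[0,1]$. It is subadditive, because $h$ is increasing and concave on $[0,\frac12]$ with $h(0)=0$.

In any feasible chain,
$$p_T(t)=(n+1)p_T(t)-np_T(t)=\sum_yp_{T|Y}(t|y)-\sum_xp_{T|X}(t|x).$$
Applying $\psi$ gives
$$h(p_T(t))\le\sum_yh(p_{T|Y}(t|y))+\sum_xh(p_{T|X}(t|x)).\tag{5}$$

Every distribution $r$ satisfies $H(r)\le\sum_th(r_t)\le3H(r)$. For the upper bound, use $h(r_t)\le2r_t\log(1/r_t)$ when $r_t\le\frac12$, and use $h(r_t)\le H(r)$ for the at most one remaining term. Summing (5) over $t$ and applying data processing,
$$H(T)\le3(n+1)H(T|Y)+3nH(T|X)\le(6n+3)\big(H(T)-I(X;Y)\big).$$
Since $H(T)\le1$, this gives $I(X;Y)\le1-\frac1{6n+3}\le1-\frac2{15n}$. Finally, $J=\log n$, so $2^{R-J}=2/n$. ∎

### A.6 Proof of Lemma 3

For each integer $\ell\ge0$, the set $\{\lceil f\rceil=\ell\}$ is an interval, of length $w_\ell$ say. If $w_\ell>0$, cut it into $N_\ell=\lceil2^\ell w_\ell\rceil$ equal pieces. Let $r$ list the lengths of all the pieces.

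The piece containing $u$ has length at most $2^{-f(u)}$. Nonincreasing rearrangement preserves inequalities between functions, so $\imath_r\ge f$ almost everywhere. By Jensen's inequality,
$$H(r)=\sum_\ell w_\ell\,\ell+\sum_\ell w_\ell\log\frac{N_\ell2^{-\ell}}{w_\ell}\le\int f+1+\log\sum_\ell(w_\ell+2^{-\ell})\le\int f+1+\log3.\qquad∎$$

### A.7 Proof of Theorem 4

**Lower bound.** Let $E$ be an encoder with $H(T)\le R'$, and put $f=\min\{\imath_{p_T},\imath_p\}\in\mathcal D_p(R')$. Given $g\in\mathcal D_p(R)$, use Lemma 3 to choose $q$ with $\imath_q\ge g$ and $\int(\imath_q-g)\le3$.

Then $\min\{R,J(p,q)\}\ge\int g$, so Theorem 1 gives $\mathcal I_{\text{MEC-B}}(p,q,R)\ge\int g-\gamma$. On the other hand, data processing, Lemma 1 and $g\le\imath_p$ give
$$V(E,q)\le J(p_T,q)\le\int\min\{f,g\}+3.$$
The difference is at least $\int(g-f)_+-4$. Take the supremum over $g$ and then the infimum over $E$.

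**Upper bound.** Fix $f\in\mathcal D_p(R')$. We construct one encoder $E$ with $H(T)\le R'$ such that
$$V(E,q)\ge\int\min\{f,\imath_q\}-8\quad\text{for every }q.\tag{6}$$
If $\int f\le3$, a constant encoder will do. Otherwise scale $f$ down to a function $f'$ with $\int f'=\int f-3$. Lemma 3 gives $r$ with $\imath_r\ge f'$ and $H(r)\le\int f\le R'$.

Let $E$ be a minimum entropy coupling of $p$ and $r$. Theorem 1 implies $\mathcal I_{\text{MEC}}\ge J-\gamma$ for any pair of distributions. Since $J(p,r)\ge\int f'$,
$$H(T|X)\le H(r)-J(p,r)+\gamma\le3+\gamma.$$
Given $q$, decode with a minimum entropy coupling of $r$ and $q$. Then
$$I(T;Y)\ge J(r,q)-\gamma\ge\int\min\{f,\imath_q\}-3-\gamma.$$
Now (2) gives (6), since $6+2\gamma<8$.

Finally, scale $\min\{\imath_p,\imath_q\}$ down to a function $g$ with $\int g=\min\{R,J(p,q)\}$. Then $g\in\mathcal D_p(R)$ and $g\le\imath_q$. By Theorem 1 and (6),
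$$\mathcal I_{\text{MEC-B}}(p,q,R)-V(E,q)\le\int g-\int\min\{f,g\}+8=\int(g-f)_++8.$$
Take the supremum over $q$ and then the infimum over $f$. ∎

### A.8 Proof of Theorem 5

**Part 1.** For $N\ge2^R$, let $q^N$ spread mass $u_N$ evenly over $N$ letters and put mass $1-u_N$ on one more letter. Choose $u_N$ so that $H(q^N)=R$. Since $u_N\log N\le R$, we have $u_N\to0$, and so $\imath_{q^N}\to0$ pointwise. By dominated convergence, $J(q^M,q^N)\to0$ as $N\to\infty$ for each fixed $M$.

For any $m$, we can therefore choose $q_1,\dots,q_m$ from this family with $\sum_{i<j}J(q_i,q_j)\le1$. Bonferroni's inequality, applied to the regions under the profiles, gives for every encoder
$$\sum_iJ(p_T,q_i)\le H(T)+\sum_{i<j}J(q_i,q_j)\le R'+1.$$
Hence $V(E,q_i)\le(R'+1)/m$ for some $i$.

For a fixed target $q^N$, take $T=Y$ and read $X$ and $Y$ from the same uniform point of $(0,1]$. At most $N$ source letters are split, so $H(Y|X)\le(N/n)\log(N+1)$. Thus $\mathcal I_{\text{MEC-B}}(p,q_i,R)\to R$ as $n\to\infty$ for each $i$. It follows that $\liminf_n\operatorname{Reg}\ge R-(R'+1)/m$. Since $m$ is arbitrary and $\operatorname{Reg}\le R$, part 1 follows.

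For the other parts, Theorem 4 reduces the task to estimating $\Psi$. Here $\imath_p\equiv L$. Put $a=R/L=e^{-\lambda}$, and let $F,G\subseteq(0,1]^2$ be the regions under $f/L$ and $g/L$. These regions are closed under decreasing either coordinate. Writing $|\cdot|$ for area,
$$\Psi/L=\inf_{|F|\le R'/L}\ \sup_{|G|\le a}|G\setminus F|.$$

**Part 2.** Choose $c\in(0,a)$ so that $F_0=\{(u,v)\in(0,1]^2:uv\le c\}$ has area $a$. This means $c(1+\ln(1/c))=a$. Then $\kappa=a/c$ satisfies $\kappa=1+\lambda+\ln\kappa$. We prove
$$\frac{1+\ln\kappa}{\kappa}\le1-\frac{\Psi(p,R,R)}R\le\frac{1+\ln\kappa+1/\kappa}{\lambda}.\tag{7}$$
The middle term depends only on $\lambda$. Since $\kappa=\lambda+O(\ln\lambda)$, both outer terms equal $(1+\ln\lambda+o(1))/\lambda$. So (7) proves part 2.

*Left inequality.* Take $F=F_0$ and any admissible $G$. The coordinates $(u,v)=(e^\theta,se^{-\theta})$ have area element $ds\,d\theta$. Let $\Theta(s)$ be the set of $\theta$ for which this point lies in $G$, and let $\ell(s)$ be its length.

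For $s'<s$, the set $\Theta(s')$ contains $\Theta(s)+[-\ln(s/s'),0]$. Therefore
$$\ell(s')\ge\ell(s)+\ln(s/s')\quad\text{whenever }\ell(s)>0.$$
If $\ell(c)\ge\ln\kappa$, this gives
$$|G\cap F_0|\ge\int_0^c\ln(a/s)\,ds=c(1+\ln\kappa).$$
If $\ell(c)<\ln\kappa$, it gives $\ell(s)\le(\ln(a/s))_+$ for $s>c$, and so
$$|G\setminus F_0|\le\int_c^a\ln(a/s)\,ds=a-c(1+\ln\kappa).$$
In both cases $|G\setminus F_0|\le a-c(1+\ln\kappa)$, which is the left inequality.

*Right inequality.* Let $G=(0,u_0]\times(0,a/u_0]$, where $\ln u_0$ is uniform on $[-\lambda,0]$. This rectangle has area $a$. It contains a given point $(u,v)$ with probability at most $\lambda^{-1}(\ln\frac a{uv})_+$. Among sets of area at most $a$, the integral of this function is largest on $F_0$. So every admissible $F$ satisfies
$$\mathbb E|F\cap G|\le\frac1\lambda\int_0^c\ln\frac as\,\ln\frac1s\,ds=\frac c\lambda(\kappa\ln\kappa+\kappa+1)=\frac a\lambda\Big(1+\ln\kappa+\frac1\kappa\Big).$$
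Some rectangle meets $F$ in at most this area, which is the right inequality.

**Part 3.** The region $\Omega=\{(u,v)\in(0,1]^2:uv\le a\}$ has area $(1+\lambda)a$ and contains every admissible $G$. Hence $\Psi=0$ when $R'\ge(1+\lambda)R$.

Otherwise fix $F$, let $\eta=\sup_G|G\setminus F|$, and take $s>\sqrt\eta$. We claim that $(u,v)\in F$ whenever $u,v>0$ and $(u+s,v+s)\in\Omega$. If not, the square $[u,u+s]\times[v,v+s]$ would be disjoint from $F$. But it has area greater than $\eta$ and lies in the admissible rectangle $(0,u+s]\times(0,v+s]$.

The claim gives $R'/L\ge|F|\ge|\Omega|-2s$. Letting $s\downarrow\sqrt\eta$, we obtain $L\eta\ge((1+\lambda)R-R')^2/(4L)$. ∎

### A.9 Proof of Proposition 1

All asymptotics are as $\epsilon\to0$. Send letters $1,2,3$ to code symbols $1,2,3$. Send mass $\epsilon^2$ of letter $4$ to symbol $1$, and the rest of it to symbol $2$. Let $R$ be the entropy of this code. Its mutual information is $R-D$, where
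$$D=\epsilon h(\epsilon)=(1+o(1))\,\epsilon^2\log(1/\epsilon).$$
Put $H_1=H(\frac12-\epsilon,\frac14+\epsilon,\frac14)$. Then $H_1=\frac32+\epsilon+O(\epsilon^2)$ and $R=H_1-(1+o(1))\epsilon^2$.

Consider any feasible encoder with $I(X;T)\ge R-D$ that splits at most one letter $x$, into two pieces. It has $H(T|X)\le D$ and $R-D\le H(T)\le R$. Let $s\ge0$ be the mass of the lighter piece. Since $H(T|X)=p(x)h(s/p(x))\ge2s$, we have $s\le D/2$. Returning the lighter piece to the heavier one gives a deterministic mapping $g$. This changes the entropy by $O(s\log(1/s))$, so $H(g(X))=\frac32+\epsilon+o(\epsilon)$.

This entropy identifies $g$:

- merging two of the letters $1,2,3$ gives entropy at most $1+o(1)$;
- merging only $1$ and $4$ gives entropy $\frac32$;
- merging nothing gives entropy $\frac32+(1+o(1))\epsilon\log(1/\epsilon)$.

So $g$ merges only letter $4$ with letter $2$ or $3$, say with $2$, and $H(g(X))=H_1$.

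Moving the piece of mass $s$ must therefore lower the entropy by at least $(1-o(1))\epsilon^2$. Moving it to a new symbol, or out of symbol $1$, raises the entropy. Moving it between symbols $2$ and $3$ changes the entropy by $O(s\epsilon)=o(\epsilon^2)$. So the piece moves into symbol $1$, which lowers the entropy by $(1+o(1))s$. Hence $s\ge(1-o(1))\epsilon^2$.

If $x\ne4$, then
$$H(T|X)\ge s\log\frac{p(x)}s\ge(2-o(1))\,\epsilon^2\log(1/\epsilon)>D,$$
a contradiction. Thus letter $4$ is split between the symbols of letters $1$ and $2$.

This encoder is not deterministic. It is not of type (a), because both symbols contain other letters. It is not of type (b), because whichever of the two symbols originally contained letter $4$ was more likely than symbol $3$. ∎

### A.10 Proof of Theorem 6

**Upper bound.** Data processing gives $I(X_1;X_k)\le R$. Let $p_j$ be the distribution of $X_j$. Fix endpoints $(x,y)$ of positive probability, and write $P(y|x)=\Pr[X_k=y|X_1=x]$. Put
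$$M_j=\Pr[X_k=y\,|\,X_j],\qquad Z=\frac{\min_jM_j}{P(y|x)}.$$
For $s>0$, let $\tau$ be the first $j$ with $M_j\le sP(y|x)$. By the Markov property,
$$\Pr[\tau\le k,\ X_k=y\,|\,X_1=x]=\sum_j\mathbb E[\mathbf 1_{\{\tau=j\}}M_j\,|\,X_1=x]\le sP(y|x).$$
So, conditionally on both endpoints, $\Pr[Z\le s]\le s$. This gives $\mathbb E\log Z\ge-\log e$.

Also $M_j\le p_k(y)/p_j(X_j)$ for every $j$, and therefore
$$\log\frac{P(y|x)}{p_k(y)}+\log Z\le\min_j\log\frac1{p_j(X_j)}.$$
Restrict the minimum to the stages with prescribed marginals and take expectations. Lemma 1 gives $I(X_1;X_k)\le J+\log e$.

**Lower bound when every marginal is prescribed.** Let $U_0$ be uniform on $(0,1]$. For $j=1,\dots,k$, let $X_j$ be the letter whose interval in the tiling of $p_j$ contains $U_{j-1}$, and draw $U_j$ uniformly from that interval. Each $U_j$ is uniform, so $X_1,\dots,X_k$ is a Markov chain with the required marginals. By data processing, $I(X_1;X_k)\ge I(U_0;U_k)$.

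Let $\mu(u)=\max_j2^{-\imath_{p_j}(u)}$ be the largest length of an interval containing $u$. It is nondecreasing, and $J=\int\log(1/\mu)$. We claim that, for every $b\in(0,1)$,
$$\Pr[U_k\le b<U_0]\le\tfrac12\mu(b)\sqrt k.\tag{8}$$

To prove this, put $F_j(u)=\Pr[U_0>b,\ U_j\le u]$. Then $F_0(u)=(u-b)_+$ and $F_j=\Lambda_jF_{j-1}$, where $\Lambda_j$ denotes linear interpolation between the endpoints of the $j$th tiling. The operator $\Lambda_j$ is linear, preserves order, and fixes constants. With $\sigma=\frac12\mu(b)\sqrt k$, define
$$\psi(u)=\begin{cases}(u-b+\sigma)_+^2/(2\sigma),&u\le b,\\ \sigma/2+u-b,&u\ge b.\end{cases}$$
Then $\psi\ge F_0$, the derivative $\psi'$ is $(1/\sigma)$-Lipschitz, and $\psi$ is affine on $[b,1]$.

Any tiling interval not contained in $[b,1]$ has length at most $\mu(b)$. The standard error bound for linear interpolation therefore gives $\Lambda_j\psi\le\psi+\mu(b)^2/(8\sigma)$ everywhere. By induction,
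$$F_k(b)\le\frac\sigma2+\frac{k\mu(b)^2}{8\sigma}=\tfrac12\mu(b)\sqrt k,$$
which is (8).

Since $U_0$ and $U_k$ have the same distribution, $\Pr[U_0\le b<U_k]$ equals the probability in (8). Let $\Phi(u)=\int_0^udb/\mu(b)$. Then
$$\mathbb E|\Phi(U_k)-\Phi(U_0)|=\int_0^1\frac{2\Pr[U_k\le b<U_0]}{\mu(b)}\,db\le\sqrt k.$$

Write $H_{\mathrm d}$ for differential entropy. We have $I(U_0;U_k)=-H_{\mathrm d}(U_k|U_0)$ and $\mathbb E\log\Phi'(U_k)=J$. Changing variables gives
$$J-I(U_0;U_k)=H_{\mathrm d}\big(\Phi(U_k)\,\big|\,U_0\big)\le H_{\mathrm d}\big(\Phi(U_k)-\Phi(U_0)\big)\le\log(2e\sqrt k).$$
The last step holds because the Laplace distribution maximizes differential entropy for a given first absolute moment. Hence
$$I(X_1;X_k)\ge J-\tfrac12\log k-\log(2e).\tag{9}$$

**Lower bound in general.** Let $S=\min\{R,J\}$. The bound is trivial if $S\le3$. Otherwise scale the minimum of the prescribed profiles down to a function $f$ with $\int f=S-3$. Lemma 3 gives $r$ with $\imath_r\ge f$ and $H(r)\le R$. Prescribe $r$ at every entropy-constrained stage. The common area of all the profiles is now at least $S-3$, and (9) gives the bound, since $3+\log(2e)<6$.

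**Sharpness.** Let $t=\lfloor(k-1)/2\rfloor$, so that $t\ge k/4$. Let $n=\lceil\sqrt t\rceil$, and let $N$ be any positive integer. Prescribe the uniform distribution on $nN$ letters at odd stages and on $(n+1)N$ letters at even stages. Then $J=\log(nN)$.

Take any chain with these marginals, and fix a letter $x$. Let $G_j(i)$ be the sum of the $i$ largest values of $\Pr[X_j=\cdot\,|X_1=x]$. For a set $A$ of $i$ letters at stage $j$,
$$\Pr[X_j\in A|X_1=x]=\sum_z\Pr[X_j\in A|X_{j-1}=z]\,\Pr[X_{j-1}=z|X_1=x].$$
The weights $\Pr[X_j\in A|X_{j-1}=z]$ lie in $[0,1]$. By uniformity, they sum to $i+i/n$ when $j$ is odd and to $i-i/(n+1)$ when $j$ is even. The right side is largest when the weight is placed on the largest probabilities. Hence
$$G_j(i)\le\Big(1-\frac in\Big)G_{j-1}(i)+\frac inG_{j-1}(i+1)\qquad(j\ge3\text{ odd},\ 0\le i\le n),$$
$$G_j(i)\le\frac i{n+1}G_{j-1}(i-1)+\Big(1-\frac i{n+1}\Big)G_{j-1}(i)\qquad(j\text{ even},\ 0\le i\le n+1),$$
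where terms with coefficient zero are omitted.

These coefficients describe a Moran population of $n$ individuals. In each round, a uniformly chosen individual has a child, and then a uniformly chosen one of the $n+1$ individuals dies. The coefficients are the transition probabilities for the size $i$ of one family.

Since $G_1(i)=\mathbf 1_{\{i\ge1\}}$, iterating the inequalities bounds $G_{2t+1}(1)$ by the probability that the family of one given founder survives $t$ rounds. By symmetry, this probability is $\mathbb E[A_t]/n$, where $A_s$ counts the ancestors of the final population $s$ rounds before the end.

Trace these ancestors backward through one round. If there are $r$ of them, then by symmetry they form a uniformly random $r$-subset of the $n+1$ individuals alive just after the birth. Their number drops by one exactly when this subset contains both parent and child, which has probability $r(r-1)/(n(n+1))$. Put $b_s=\mathbb E[A_s]-1\ge0$. Jensen's inequality gives
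$$b_{s+1}\le b_s-\frac{b_s^2}{n(n+1)}.$$
While $b_s$ is positive, $1/b_s$ therefore grows by at least $1/(n(n+1))$ per round. Hence $b_t\le n(n+1)/t\le6$.

So $G_{2t+1}(1)\le7/n$ for every $x$, which gives $H(X_{2t+1}|X_1)\ge\log(n/7)$. Finally,
$$I(X_1;X_k)\le I(X_1;X_{2t+1})\le J-\log n+\log7\le J-\tfrac12\log k+4.\qquad∎$$
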